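# When is the Weighted Likelihood Bootstrap an Average over Models with the Same Maximum Likelihood Estimator?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The weighted likelihood bootstrap (WLB) sees a model only through its maximum likelihood estimator, and it has been interpreted as a Bayesian average over all the models that share this estimator. We determine when that interpretation is correct. Take smooth estimating equations on a finite support, with a unique non-degenerate root for every choice of positive weights. The interpretation holds if and only if a certain product of three matrices is always symmetric; we call such equations *flat*. The average is then exact in finite samples, under an improper prior that reduces within each model to Hartigan's maximum likelihood prior. Our main result classifies the regular flat equations on a finite sample space, locally on an open dense set of parameter values. They are built by nesting from four kinds: single equations, equations for ratios of means, likelihood equations for mixture weights, and a class governed by Loewner's differential equation for conformal slit maps. Among regular families of positive densities on a connected open set, with at least two parameters and scores analytic in the observation, the flat ones are exactly the mixture families and, in a slightly extended sense, the exponential families.

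*Keywords*: BAYESIAN BOOTSTRAP; ESTIMATING EQUATIONS; LEAST FAVOURABLE FAMILY; LOEWNER EQUATION; MAXIMUM LIKELIHOOD CHARACTERIZATION; ORTHOGONAL PARAMETERS

## 1. INTRODUCTION

This paper asks which models lie behind a given maximum likelihood estimator, and whether there are enough of them to explain what the weighted likelihood bootstrap (WLB) simulates. Newton and Raftery (1994) proposed maximizing a likelihood whose factors carry random Dirichlet weights. In the discussion of their paper, Davison, Grieve, and Liu and Rubin pointed out that different models can lead to the same maximizer, and so to the same output. Liu and Rubin described the output as a posterior distribution that mixes over models. Newton and Raftery, in reply, read it as an average over the models that share the maximizer, but left the idea without a precise formulation.

For a mean the reading is natural. Every distribution on a finite support can be exponentially tilted, and each of the resulting families has the sample mean as its maximum likelihood estimator. Rubin's (1981) Bayesian bootstrap therefore averages over these families. Is there a counterpart of exponential tilting for other estimators?

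We answer this for smooth estimating equations on a finite support. When the equations always have a unique non-degenerate root, theorem 1 shows that the model averaging interpretation is equivalent to a symmetry condition, flatness. Flatness is also equivalent to the existence of a model with the given estimator through every distribution, and to the existence of a globally orthogonal nuisance parameter. The theorem identifies the prior within each model. It thereby gives an exact counterpart of the squared Jeffreys prior that appeared in Newton and Raftery's expansions.

Theorem 2 lists all regular flat equations on a finite sample space, locally on an open dense set of parameter values. Besides equations with one parameter and those arising from exponential and mixture families, there is just one more building block. It is described by the Gibbons–Tsarev equations from the theory of integrable systems. Theorem 3 treats densities on a connected open set with scores analytic in the observation. There, with two or more parameters, flatness characterizes the exponential and mixture families together.

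Section 2 sets out the problem and works through an example, and Section 3 proves the equivalences. The classification is stated in Section 4 and proved in Section 5. Section 6 deals with continuous data and with estimators that determine the likelihood, including logistic regression. Related work is reviewed in Section 7.

## 2. THE PROBLEM

### 2.1. *Flat Estimating Equations*

Let $X$ be a set of observations and $\Theta$ an open subset of $R^d$. A *system* is a family of $C^\infty$ maps $\psi_x:\Theta\to R^d$, $x\in X$, such as the scores of a parametric model. The weighted estimating equation is

$$\sum_x w_x\psi_x(\theta)=0. \tag{1}$$

Weight vectors always have finite support, and may have negative entries. Let $F_\theta$ be the linear space of all $w$ satisfying equation (1) at $\theta$. Let $S_\theta$ be the space of functions on $X$ spanned by the components $\psi^1,\dots,\psi^d$ of $\psi(\theta)$. Define

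$$H_w=-\sum_x w_x\frac{\partial\psi_x}{\partial\theta^{\mathrm T}},\qquad J_w=\sum_x w_x\psi_x\psi_x^{\mathrm T}.$$

A probability vector $p\in F_\theta$ is *regular* at $\theta$ if $H_p$ and $J_p$ are invertible. **We assume throughout that the system is regular, meaning that every $\theta$ has a regular $p$.**

*Definition.* The system is *flat* if

$$H_wH_p^{-1}J_p\quad\text{is symmetric for all } w\in F_\theta, \tag{2}$$

for every $\theta$ and every $p$ that is regular at $\theta$.

Two systems are *equivalent* if they differ by a smooth reparameterization and by multiplication by a smooth invertible matrix $B(\theta)$. This changes the matrix in condition (2) by a congruence, so it preserves flatness.

Three elementary facts will be used repeatedly.

(i) A function on $X$ belongs to $S_\theta$ if and only if every $w\in F_\theta$ annihilates it.

(ii) Let $p$ be regular at $\theta$. For $\theta'$ near $\theta$, any $w$ can be moved into $F_{\theta'}$ by subtracting from $w_x$ the quantity $p_x\psi_x^{\mathrm T}J_p^{-1}\sum_{x'}w_{x'}\psi_{x'}$, evaluated at $\theta'$. Thus elements of $F_\theta$ extend smoothly to nearby parameter values, and condition (2) passes to limits. Also, $p$ can be perturbed to a regular vector with any larger finite support.

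(iii) On a fixed finite support, condition (2) is rational in $p$ and unchanged by rescaling $p$. By fact (ii), flatness therefore gives condition (2) for every $p\in F_\theta$ with $H_p$ invertible, whether positive or not. When $X$ is finite, it suffices to check it on a non-empty open subset of $F_\theta$.

### 2.2. *The Bootstrap and the Class of Models*

Let $X$ now be the finite set of distinct observed values, with counts $y_x\geq1$, and let $\Delta$ be the set of strictly positive probability vectors on $X$. For Bayesian statements we need the estimator to be well defined.

*Condition U.* For every $p\in\Delta$, equation (1) with $w=p$ has exactly one root $T(p)\in\Theta$, and $p$ is regular there.

Under this condition $T$ is smooth and onto, so $\Theta$ is connected. The WLB with uniform Dirichlet weights returns $\tilde\theta=T(\gamma)$, where $\gamma$ has the Dirichlet distribution with parameter $y$.

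Let $\mathcal M$ be the class of smooth models $q:\Theta\to\Delta$, with non-singular Fisher information, for which $T(p)$ maximizes $\sum p_x\log q_x(\theta)$ for every $p\in\Delta$. These are the models with maximum likelihood estimator $T$. Let $Q\subset\Delta$ be the union of their images. As in the Bayesian bootstrap, all these models live on the observed support.

### 2.3. *An Example*

The linkage model studied by Newton and Raftery is the member $\xi=\frac14$ of the family

$$q(\theta;\xi)=\big(\xi(2+\theta),\ (1-2\xi)(1-\theta),\ (1-3\xi)\theta\big),\qquad 0<\theta<1,\quad 0<\xi<\tfrac13 .$$

Every $\xi$ gives the same estimator, and these curves partition $\Delta$. The Fisher information for $\theta$ is

$$I(\theta;\xi)=\frac{2+\theta-6\xi}{\theta(1-\theta)(2+\theta)}.$$

The Jacobian of $(q_1,q_3)$ has absolute value $2+\theta-6\xi$, so

$$\frac{dq_1\,dq_3}{q_1q_2q_3}=I(\theta;\xi)\,d\theta\,\frac{d\xi}{\xi(1-2\xi)(1-3\xi)}.$$

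Hence the WLB is exactly an average of posterior distributions, each under the square of its own Jeffreys prior. Since $I$ is affine in $\xi$, the density of $\tilde\theta$ is proportional to the likelihood times $I(\theta;\bar\xi)$. Here $\bar\xi$ is the mean of the density proportional to $\xi^{y_1-1}(1-2\xi)^{y_2-1}(1-3\xi)^{y_3-1}$ on $(0,\frac13)$. This is the 'effective prior' of the example in closed form.

## 3. EXACT MODEL AVERAGING

*Theorem 1.* Let $X$ be finite and let condition U hold. The following statements are equivalent.

(a) The system is flat.

(b) Every $p\in\Delta$ lies in exactly one model of $\mathcal M$.

(c) There is a $\sigma$-finite prior $\nu$, concentrated on $Q$, such that for every vector $y$ of positive counts the posterior proportional to $\prod p_x^{y_x}\,\nu(dp)$ is proper and gives $T(p)$ the WLB distribution.

(d) For every $p\in\Delta$, the sandwich matrix $H_p^{-1}J_pH_p^{-\mathrm T}$ is a linear combination of the inverse observed information matrices that models in $\mathcal M$ assign to data with frequencies $p$.

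(e) There is a diffeomorphism $p\mapsto(T(p),\xi(p))$ of $\Delta$ onto a product $\Theta\times\Xi$ that makes the multinomial information matrix block diagonal.

When these hold, $\nu$ can be taken to be $\prod p_x^{-1}dp$. Its conditional density $\pi(\theta)$ within each model $q\in\mathcal M$ is then determined up to a constant by

$$\partial_a\log\pi=\sum_{b,c}(I^{-1})_{bc}\,E\{\partial_a\partial_b\log q\;\partial_c\log q\}, \tag{3}$$

where $I$ is the Fisher information of that model and $\partial_a=\partial/\partial\theta_a$.

The sandwich matrix is the limiting covariance of the standardized WLB. Statement (d) shows that, without flatness, the obstruction to model averaging is already visible at first order.

Equation (3) defines the maximum likelihood prior of Hartigan (1998), which is also the 1-parallel prior of Takeuchi and Amari (2005). For $d=1$, write $l=\log q$ and $g=E(l''')$. The Bartlett identities give

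$$\dot I=2E(l'l'')+E(l'^3),\qquad g=-3E(l'l'')-E(l'^3).$$

Equation (3) becomes $\dot\pi/\pi=\{\dot I-(g+2\dot I)\}/I$. So $\pi\propto I$ exactly when $g=-2\dot I$. These are the prior and the side condition that Newton and Raftery obtained by matching expansions.

### 3.1. *The Differential Equation of a Model*

A *local model* is a smooth map $q$ from an open subset of $\Theta$ into $\Delta$ whose scores at each $\theta$ span $S_\theta$. Every member of $\mathcal M$ is a local model. Indeed, its scores are annihilated by $F_\theta\cap\Delta$, which spans $F_\theta$, and they are linearly independent.

*Lemma 1.* Let $X$ be finite; condition U is not needed. A local model satisfies

$$\nabla\log q_x=M_q\psi_x,\qquad M_q=H_q^{\mathrm T}J_q^{-1}, \tag{4}$$

and condition (2) holds at $p=q(\theta)$. On a connected domain the model is determined by its value at one point. If the system is flat and $p\in\Delta$ is regular at $\theta$, there is a local model with $q(\theta)=p$.

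*Proof.* Write $\nabla\log q_x=M\psi_x$ with $M$ invertible. Differentiating $\sum q_x=1$ gives $q(\theta)\in F_\theta$. Differentiating $\sum q_x\psi_x=0$ gives $J_qM^{\mathrm T}=H_q$, which is equation (4). Along a path in $\Theta$ this is an ordinary differential equation for $q$, whence uniqueness.

For $w\in F_\theta$, the Hessian of $\sum w_x\log q_x$ at $\theta$ is $-M_qH_w$, which must be symmetric. Condition (2) follows from the identity

$$M_pH_w=M_p(H_wH_p^{-1}J_p)M_p^{\mathrm T}. \tag{5}$$

For existence, consider the manifold of pairs $(p,\theta)$ with $p\in\Delta$ regular at $\theta$. Define vector fields $Y_1,\dots,Y_d$ by

$$Y_a\theta_b=\delta_{ab},\qquad Y_a\log p_x=(M_p\psi_x)_a.$$

They annihilate $\sum p_x$ and $\sum p_x\psi_x$ on the manifold, so they are tangent to it. The bracket $[Y_a,Y_b]$ is also tangent, and leaves $\theta$ fixed. Hence $\zeta=[Y_a,Y_b]\log p$ satisfies $p\zeta\in F_\theta$. For $w\in F_\theta$,

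$$\sum w_x\zeta_x=(M_pH_w)_{ab}-(M_pH_w)_{ba}=0$$

by flatness and equation (5). Taking $w=p\zeta$ gives $\zeta=0$. The fields commute, and their flows trace out the required model. ∎

### 3.2. *Proof of Theorem 1*

Under condition U, the manifold in lemma 1 is identified with $\Delta$.

*(a) implies (b).* Let $\mathcal L$ be a maximal connected integral manifold of the fields $Y_a$. Then $T:\mathcal L\to\Theta$ is a local diffeomorphism. Fix $w\in\Delta$ and put $\phi(p)=\sum w_x\log p_x$. The $Y_a\phi$ all vanish at $p$ exactly when $T(p)=T(w)$.

At such a point the Hessian of $\phi$ along the integral manifold is $-M_pH_w$. As $w'$ moves along the segment from $p$ to $w$, the matrix $M_pH_{w'}$ stays symmetric and invertible. It starts at $H_p^{\mathrm T}J_p^{-1}H_p$, so the Hessian is negative definite.

Follow the flow of $\sum_a(Y_a\phi)Y_a$. It increases $\phi$, whose upper level sets are compact in $\Delta$. Each trajectory therefore has an accumulation point at which all $Y_a\phi$ vanish. Near this point choose co-ordinates $(\theta,\xi)$ with $Y_a=\partial_a$. There $\phi$ is uniformly concave in $\theta$, with its maximum at $\theta=T(w)$, and the flow is gradient ascent in $\theta$. So the trajectory converges, within $\mathcal L$, to a point where $T=T(w)$.

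The basins of these limit points are open and partition the connected set $\mathcal L$. There is thus exactly one point of $\mathcal L$ with $T=T(w)$, and it maximizes $\phi$ on $\mathcal L$. Since $w$ is arbitrary, $T:\mathcal L\to\Theta$ is a diffeomorphism whose inverse belongs to $\mathcal M$. Uniqueness follows from lemma 1.

*(b) implies (c), (d) and (e).* As $Q=\Delta$, the prior $\prod p_x^{-1}dp$ proves statement (c). The model through $p$ has observed information $H_p^{\mathrm T}J_p^{-1}H_p$, which proves statement (d).

For statement (e), label each model by its value $\xi$ at a fixed $\theta_0$. The map $(\theta,\xi)\mapsto q(\theta;\xi)$ and its inverse are smooth, because both are obtained by solving equation (4) along paths. The $\theta$-scores lie in $S_\theta$. Differentiating $\sum q_x\psi_x(\theta)=0$ with respect to $\xi$ shows that the $\xi$-scores are orthogonal to $S_\theta$.

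*(e) implies (a).* By the same differentiation and a count of dimensions, the $\xi$-scores span the orthogonal complement of $S_\theta$ and the constants. The $\theta$-scores therefore span $S_\theta$. Each level set of $\xi$ is a local model, and lemma 1 applies.

*(d) implies (a).* Fix $p$ and $\theta=T(p)$. Consider the linear space of matrices $\Sigma$ for which $H_w\Sigma H_p^{\mathrm T}$ is symmetric for all $w\in F_\theta$. A model $q\in\mathcal M$ has the symmetric observed information $M_qH_p$. Its inverse $\Sigma$ satisfies

$$H_w\Sigma H_p^{\mathrm T}=H_wM_q^{-\mathrm T}=H_wH_q^{-1}J_q,$$

and so lies in this space. Hence the sandwich matrix does too, which is condition (2).

*(c) implies (a).* Let $\Gamma$ be the support of $\nu$ in $\Delta$. By lemma 1 and fact (ii), condition (2) holds at every point of $\Gamma$. Put $\phi_y(p)=\sum y_x\log p_x$. For positive counts $y$ and open $O\subset\Theta$, the convergence of $L^m$-norms to the essential supremum gives

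$$\lim_{m\to\infty}\frac1m\log\int_{T^{-1}(O)}e^{m\phi_y}\,d\nu=\sup_{\Gamma\cap T^{-1}(O)}\phi_y .$$

The same holds for $\prod p_x^{-1}dp$, with $\Delta$ in place of $\Gamma$. Equate the two posterior probabilities of $O$ for the counts $my$, let $m\to\infty$, and shrink $O$ to a point $\theta$. Compactness of the upper level sets of $\phi_y$ yields

$$\max_{\Gamma\cap F_\theta}\phi_y=\max_{\Delta\cap F_\theta}\phi_y+c(y),\qquad c(y)=\max_\Gamma\phi_y-\max_\Delta\phi_y. \tag{6}$$

All four maxima are finite, convex and homogeneous in $y$. So equation (6) extends to all positive real $y$, and $c$ is differentiable at a dense set of points $y\in\Delta$. Fix one of them and put $\theta_1=T(y)$.

For $\theta$ near $\theta_1$, the maximizer over $\Delta\cap F_\theta$ has the empirical likelihood form (Owen, 1990)

$$p_x^*(\theta)=\frac{y_x}{1+\lambda(\theta)^{\mathrm T}\psi_x(\theta)},\qquad \lambda(\theta_1)=0.$$

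It is smooth in $(y,\theta)$ by the implicit function theorem, and the gradient of the maximum with respect to $y$ is $\log p^*(\theta)$. The left-hand side of equation (6) is therefore differentiable at $y$. The logarithm of any maximizer on the left is a subgradient, so that maximizer has entries $r_xp_x^*(\theta)$, where $r=\exp\{\nabla c(y)\}$ does not depend on $\theta$.

Put $y'_x=r_xy_x$. Then $y'\in\Gamma\cap F_{\theta_1}$, and the equation

$$\sum_x\frac{w_x\psi_x(\theta)}{1+\lambda(\theta)^{\mathrm T}\psi_x(\theta)}=0$$

holds near $\theta_1$ for both $w=y$ and $w=y'$. Differentiation at $\theta_1$ gives

$$J_y^{-1}H_y=-\partial\lambda/\partial\theta^{\mathrm T}=J_{y'}^{-1}H_{y'}.$$

Condition (2) thus passes from $y'$ to $y$, and by density to all of $\Delta$.

*The prior.* Use the co-ordinates $(\theta,\xi)$, and write $l=\log q$. Let $\tilde I$ be the information for $\xi$, with scores $\zeta_j$. The multinomial Jeffreys measure is $\prod p_x^{-1/2}dp$, so $\nu$ has density

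$$\rho=(\det I\,\det\tilde I)^{1/2}\prod_x q_x^{-1/2}.$$

Since $\partial_al\in S_\theta$ for every $\xi$, we have $\partial_a\zeta_j\in S_\theta$. Hence $\partial_a\tilde I_{ij}=E(\zeta_i\zeta_j\,\partial_al)$.

Multiplication by $\partial_al$ is an operator on $L^2(q)$ with trace $\sum_x\partial_al_x$. Let $\tau$ and $\tilde\tau$ be the traces of its compressions to $S_\theta$ and to the span of the $\zeta_j$. Its compression to the constants is 0, so $\tau+\tilde\tau=\sum_x\partial_al_x$. Now

$$\partial_a\log\det\tilde I=\tilde\tau,\qquad \partial_a\log\det I=\tau+2\sum_{b,c}(I^{-1})_{bc}E(\partial_a\partial_bl\;\partial_cl).$$

Substitution in $\partial_a\log\rho$ gives equation (3). ∎

## 4. THE FLAT SYSTEMS

### 4.1. *Four Building Blocks*

A *scalar system* is any system with $d=1$. It is trivially flat.

A *ratio system* has $\psi_x=t_x-\theta r_x$, with $t_x\in R^d$ and $r_x\in R$. It estimates $E(t)/E(r)$, and $r\equiv1$ gives a vector of means. It is flat because it has the property

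(R) the matrices $H_w$, $w\in F_\theta$, are all proportional.

A *mixture system* has $\psi_x=t_x/(1+\theta^{\mathrm T}t_x)$, with positive denominators. These are the likelihood equations of a model whose probabilities are affine in $\theta$. Here $H_w=J_w$. Flatness follows from the property

(M) there is a matrix $N$ such that $J_w=H_wN$ for all $w\in F_\theta$.

Properties (R) and (M) are invariant under equivalence. By fact (ii), each holds on a closed set of $\theta$.

A *Loewner system* has

$$\psi_x^i=\frac1{z_x(\theta)-\mu_i(\theta)},\qquad i=1,\dots,d.$$

The real numbers $\mu_i$ are distinct from each other and from the $z_x$, and for some smooth functions $\kappa_i(\theta)$,

$$\partial_iz_x=\frac{\kappa_i}{z_x-\mu_i},\qquad \partial_j\mu_i=\frac{\kappa_j}{\mu_i-\mu_j},\qquad \partial_j\kappa_i=-\frac{2\kappa_i\kappa_j}{(\mu_i-\mu_j)^2}\qquad(j\neq i). \tag{7}$$

We allow $z_x\equiv\infty$, meaning $\psi_x\equiv0$.

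The first of equations (7) is Loewner's equation, and the other two are those of Gibbons and Tsarev (1996, 1999). With positive $\kappa_i$, they are satisfied by the normalized conformal map that removes $d$ growing slits from the upper half-plane. In that picture $\theta_i$ measures the length of the $i$th slit, $\mu_i$ is the image of its tip and $z_x$ is the image of a real point $x$.

Direct calculation gives, for $i\ne j$,

$$\psi^i\psi^j=\frac{\psi^i-\psi^j}{\mu_i-\mu_j},\qquad \partial_j\psi^i=\frac{\kappa_j\psi^i\psi^j}{\mu_i-\mu_j}. \tag{8}$$

Both functions lie in $S_\theta$. So $H_w$ and $J_w$ are diagonal for $w\in F_\theta$, and the system is flat.

### 4.2. *Classification*

Call a system *nested* if it consists of components $\psi^{(1)},\dots,\psi^{(m)}$, $m\geq1$, as follows. Each component is a system in its own block of parameters. There are sets $A_j\subset X$ such that $\psi^{(j)}_x$ vanishes for $x\notin A_j$, while for $i<j$ the function $x\mapsto\psi^{(i)}_x$ is constant on $A_j$. This describes observation in stages, with later parameters governing detail that earlier ones ignore.

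In a nested system $H_w$ and $J_w$ are block diagonal for $w\in F_\theta$. Nesting therefore preserves flatness.

*Theorem 2.* A regular system on a finite set $X$ is flat if and only if, near each point of an open dense subset of $\Theta$, it is equivalent to a nested system whose components are scalar, ratio, mixture or Loewner systems.

*Theorem 3.* Let $X$ be a connected open subset of a Euclidean space, let $\Theta$ be connected and let $d\geq2$. Let $f(x;\theta)$ be positive Lebesgue probability densities on $X$ whose scores form a regular system and are real analytic in $x$. The system is flat if and only if the family has one of the forms

$$f(x;\theta)=h(x)\exp\Big\{\sum_{j=0}^d\eta_j(\theta)t_j(x)\Big\},\qquad f(x;\theta)=h(x)+\sum_{j=1}^d\eta_j(\theta)t_j(x). \tag{9}$$

The first form has $d+1$ statistics and no separate normalizing factor. With $t_0\equiv1$ it is an ordinary $d$-parameter exponential family. In general $t_0$ plays the part of a random exposure.

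### 4.3. *The Fourth Class is Needed*

Let $X=\{-2,-1,1,2,3\}$. Let $\kappa$ be a non-zero smooth function supported in $(-\frac12,\frac12)$, with $|\kappa|\leq0.1$. For $|x|\geq1$ solve

$$\partial_sg_s(x)=\kappa(s)/\{g_s(x)-s\},\qquad g_0(x)=x,$$

keeping $g_s$ constant in $s$ beyond $\pm\frac12$. Then $|g_s(x)-x|\leq0.2$, and $|g_s(x)-s|\geq\frac14$ wherever $\kappa(s)\neq0$. Take

$$z_x=g_{\theta_1}(x),\quad \mu_1=\theta_1,\quad \mu_2=g_{\theta_1}(\theta_2),\quad \kappa_1=\kappa(\theta_1),\quad\kappa_2=0,$$

for $g_{-1/2}(-1)<\theta_1<g_{1/2}(1)$ and $1<\theta_2<2$. Equations (7) hold.

Write $v_i=\psi^i$. Then $\partial_1v_1=v_1^2-\kappa_1v_1^3>0$ and $\partial_2v_2=v_2^2\,\partial_2\mu_2>0$. For any $p\in\Delta$, the first estimating function increases from $-\infty$ to $\infty$ in $\theta_1$ and is free of $\theta_2$. Given $\theta_1$, the second increases from $-\infty$ to $\infty$ in $\theta_2$. So condition U holds, and with it all the statements of theorem 1.

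Where $\kappa_1\ne0$, this system is of no other listed kind. A non-zero element of $S_\theta$ has at most one zero and takes no value more than twice, which excludes nesting of two components. The functions $v_1,v_1^2,v_1^3,v_2,v_2^2$ are linearly independent on five points. Hence $\sum wv_1^2$, $\sum wv_1^3$ and $\sum wv_2^2$ can be prescribed freely for $w\in F_\theta$. Thus property (R) fails. Prescribing the values $(\kappa_1,1,0)$ gives $H_w=0\neq J_w$, so property (M) fails too.

## 5. PROOF OF THE CLASSIFICATION

Sufficiency in theorem 2 follows from Section 4 and fact (ii). In this section the system is flat. The set $X$ may be infinite in Sections 5.1–5.3.

### 5.1. *Reduction to Likelihood Equations*

Let $p$ be regular at $\theta_0$, with support $X_0$; take $X_0=X$ if $X$ is finite. Lemma 1 gives a local model $q$ on $X_0$. Replace $\psi_x$ by $M_q\psi_x$ for all $x\in X$.

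By flatness, equation (5) and fact (i), $\partial_a\psi^b-\partial_b\psi^a$ now lies in $S_\theta$. It vanishes on $X_0$, so it vanishes on $X$ because $J_q$ is invertible. On a ball about $\theta_0$ we may therefore assume that

$$\psi_x=\nabla l_x,\qquad l_x=\log q_x\ \ (x\in X_0),\qquad H_q=J_q. \tag{10}$$

Identify a tangent vector with the corresponding derivative of $l$, an element of $S=S_\theta$. Give $S$ the inner product $\langle u,v\rangle=\sum q_xu_xv_x$. For $w\in F_\theta$, the forms $H_w$ and $J_w$ become self-adjoint operators on $S$, with

$$H_q=J_q=\mathrm{Id},\qquad \langle J_wu,v\rangle=\sum w_xu_xv_x.$$

We call a subspace *$H$-invariant* or *$J$-invariant* if all the corresponding operators preserve it.

### 5.2. *Two Algebraic Lemmas*

Here $\theta$ is fixed.

*Lemma 2.* Let $V_1,\dots,V_r$ be the joint eigenspaces of the $H_w$, if any, and let $V_0$ be the orthogonal complement of their sum. All these spaces are $J$-invariant, and $J_w=H_w$ on $V_0$.

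*Proof.* Put $K_w=J_w-H_w$. For small $t$,

$$H_{q+tw}^{-1}J_{q+tw}=\mathrm{Id}+tK_w-t^2H_wK_w+O(t^3).$$

By fact (iii), the product of every $H_{w'}$ with this operator is self-adjoint. Taking $w'=q$ shows that the operator itself is self-adjoint, so it commutes with every $H_{w'}$. Comparing powers of $t$,

$$[H_{w'},K_w]=0,\qquad K_w[H_{w'},H_w]=0.$$

The first identity gives the invariance.

The space $V_0$ is a sum of minimal $H$-invariant subspaces $V$, each of dimension at least 2. Suppose that $K_w$ does not vanish on such a $V$. Its kernel in $V$ is $H$-invariant, so it is injective on $V$. By the second identity, $H_w$ commutes on $V$ with every $H_{w'}$, and so is scalar on $V$.

For any $w'$, the same argument applies to $w'+tw$ for all but at most one $t$. Every $H_{w'}$ is then scalar on $V$, contradicting minimality. ∎

For $A\subset X$, let $S_A$ be the space of functions in $S$ that vanish outside $A$, and $S^A$ the space of those that are constant on $A$. These intersect trivially, since elements of $S$ have mean 0 under $q$ and are determined by their values on $X_0$. Call $A$ a *cell* if $S=S^A\oplus S_A$ with both summands non-zero.

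*Lemma 3.* Suppose that there is no cell, and that $S$ has a proper non-zero $J$-invariant subspace. Then $S$ has a basis

$$v_i=1/(z-\mu_i),\qquad i=1,\dots,d, \tag{11}$$

where the $\mu_i$ are distinct real numbers and $z:X\to R\cup\{\infty\}$ avoids them.

*Proof.* Let $V$ be a minimal $J$-invariant subspace and $U\neq0$ its orthogonal complement. For $u\in U$ and $v\in V$, fact (i) shows that the pointwise product $uv$ lies in $S$. Write

$$uv=C_uv+D_vu,\qquad C_uv\in V,\quad D_vu\in U.$$

The operators $C_u$ on $V$ and $D_v$ on $U$ are compressions of multiplication operators, and so are self-adjoint.

For $v,v'\in V$, the expression $\langle J_wC_uv,v'\rangle=\sum w_xu_xv_xv'_x$ is symmetric in $v$ and $v'$. Thus $C_u$ commutes with every $J_w$ on $V$, and by minimality it is a scalar $a(u)$. Next,

$$\langle uv,u'v'\rangle=a(u)\,a(u')\langle v,v'\rangle+\langle D_vu,D_{v'}u'\rangle .$$

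The left-hand side is unchanged when $v$ and $v'$ are exchanged, so the $D_v$ commute. Hence $U$ is a direct sum of non-zero joint eigenspaces $U_b$, indexed by linear functionals $b$ on $V$. Pointwise on $X$,

$$u\{v-b(v)\}=a(u)\,v\qquad(u\in U_b,\ v\in V). \tag{12}$$

Let $A$ be the set where some element of $V$ is non-zero. By equation (12), elements of $U_b$ vanish outside $A$ if $b\neq0$, and are constant on $A$ if $b=0$. If the index $b=0$ occurred, $A$ would be a cell. So every index is non-zero.

For an index $b$, let $A_b=\{x:v_x=b(v)\text{ for all }v\in V\}$, and suppose that it is non-empty. Evaluating equation (12) there gives $a=0$ on $U_b$, so elements of $U_b$ vanish outside $A_b$. The same equation shows that elements of every other $U_{b'}$ are constant on $A_b$, as are elements of $V$. Then $A_b$ would be a cell. So $A_b$ is empty, and consequently $a(u)\neq0$ for every non-zero $u\in U_b$.

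For such a $u$, rewrite equation (12) as $\{u-a(u)\}v=b(v)u$. This shows that $u$ never equals $a(u)$, and then that $V$ has dimension 1. Let $v$ span $V$. Each $U_b$ is spanned by $v/\{v-b(v)\}$. Now take $z=1/v$, and let the $\mu_i$ be 0 and the numbers $1/b(v)$. ∎

If $S$ has no proper non-zero $J$-invariant subspace, lemma 2 gives $S=V_1$ or $S=V_0$. At each $\theta$, therefore, **there is a cell, or property (R) holds, or property (M) holds, or $S$ has a basis of the form (11).** It remains to pass from these pointwise alternatives to normal forms.

### 5.3. *Ratio and Mixture Systems*

We use the following consequence of uniqueness for linear differential equations. If the derivatives of a moving basis are smooth linear combinations of that basis, its span is locally constant.

*Lemma 4.* Let $d\geq2$.

(a) If property (R) holds on an open set, the span $W$ of the $\psi^a$ and their first derivatives is locally constant and has dimension $d+1$. The system is locally equivalent to a ratio system.

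(b) If property (M) holds on an open set, then in representation (10) the functions $\exp l_x$ are affine in suitable local co-ordinates. The system is locally equivalent to a mixture system.

*Proof.* (a) Multiply $\psi$ by $H_q^{-1}$, so that all $H_w$ are multiples of the identity matrix. Put $r=\partial_1\psi^1$, which is not in $S_\theta$. By fact (i), $\partial_b\psi^a-\delta_{ab}r\in S_\theta$. So $W$ is spanned by $S_\theta$ and $r$, and it contains the derivatives of every smooth section of $S_\theta$.

Given $b$, choose $a\neq b$. Modulo $W$,

$$\partial_br\equiv\partial_b\partial_a\psi^a=\partial_a(\partial_b\psi^a)\equiv0.$$

Hence $W$ is locally constant. Fix $t=\psi(\theta_0)$ and $r_0=r(\theta_0)$. Near $\theta_0$, the hyperplane $S_\theta\subset W$ is spanned by the components of $t-\eta(\theta)r_0$ for a smooth map $\eta$. Regularity makes $\eta$ a local co-ordinate system.

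(b) In representation (10), property (M) says that $H_w=J_w$. So $\partial_a\partial_bl+\partial_al\,\partial_bl\in S_\theta$, and the second derivatives of $\exp l$ lie in the span of its first derivatives. That span is therefore locally constant. Hence

$$\exp l_x(\theta)=\exp l_x(\theta_0)\,\{1+\eta(\theta)^{\mathrm T}t_x\}$$

for fixed vectors $t_x$ and local co-ordinates $\eta$. ∎

### 5.4. *Splitting at a Cell*

For the rest of Section 5, $X$ is finite.

*Lemma 5.* Suppose that $A$ is a cell throughout an open set, with summands of constant dimension. Then the system is locally equivalent to a nested system with two regular flat components, spanning $S^A$ and $S_A$.

*Proof.* Write $q(A)=\sum_{x\in A}q_x$ and $l=l^{(1)}+l^{(2)}$, where $l^{(2)}_x=\log\{q_x/q(A)\}$ on $A$ and $l^{(2)}_x=0$ elsewhere.

Suppose that a derivative of $l$ equals $\alpha+\beta$, with $\alpha\in S^A$ and $\beta\in S_A$. Since $\sum_Aq_x\beta_x=0$, the corresponding derivatives of $l^{(1)}$ and $l^{(2)}$ are $\alpha$ and $\beta$. The two maps thus have constant ranks and complementary kernels. By the constant rank theorem there are local co-ordinates $(\theta^{(1)},\theta^{(2)})$ in which $l^{(i)}$ depends only on $\theta^{(i)}$. Their gradients form a nested system, and $q$ is regular for each.

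If $w$ annihilates $S^A$, redistribute its total weight on $A$ in proportion to $q$. The result lies in $F_\theta$ and gives the first component the same matrices $H$ and $J$. If $w$ annihilates $S_A$, replace it outside $A$ by $\{w(A)/q(A)\}q$. This does the same for the second component. Both operations are linear and fix $q$. So each component satisfies condition (2) for $p$ near $q$, and is flat by fact (iii). ∎

### 5.5. *Loewner Systems*

*Lemma 6.* Let $d\geq2$. Suppose that throughout an open set there is no cell, $S_\theta$ has a basis of the form (11), and $\{x:\psi_x=0\}$ does not change. Then the system is locally equivalent to a Loewner system.

*Proof.* Discard the points with $\psi_x=0$, so that $z$ is finite. We proceed in four steps.

*Step 1: both families of operators are diagonal.* The $d$-dimensional space $S$ consists of functions of $z$ with mean 0, so $z$ takes at least $d+1$ values. If it took exactly $d+1$, then $S$ would contain all such functions and the union of two level sets would be a cell. So $z$ takes at least $d+2$ values.

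Since $v_iv_j\in S$ for $i\neq j$, the $v_i$ are joint eigenvectors of the $J_w$. If $v_i$ and $v_j$ had equal eigenvalues for every $w$, then $v_i^2-cv_j^2$ would lie in $S$ for some $c$. A non-zero rational function with numerator of degree at most $d+1$ would then vanish at $d+2$ points, which is impossible.

Hence some $J_w$ has simple spectrum. Every $J$-invariant subspace is spanned by some of the $v_i$, and lemma 2 shows that the $H_w$ are diagonal in this basis too.

Simple eigenvectors can be chosen smoothly in $\theta$. Taking $z$ to be the reciprocal of one of them makes $z$ and the $\mu_i$ smooth.

*Step 2: the motion of $z$.* Let $e_i$ be the vector field with $e_il=v_i$. Diagonality of the $H_w$ means that $e_iv_j\in S$ for $j\neq i$, say $e_iv_j=\sum_m\gamma_mv_m$. It follows that $e_iz_x=\Phi(z_x)$, where

$$\Phi(z)=e_i\mu_j-(z-\mu_j)^2\sum_m\frac{\gamma_m}{z-\mu_m}.$$

This function lies in the span $\mathcal R$ of $1$, $z$ and the $1/(z-\mu_m)$. It has no pole at $\mu_j$, where its value is $e_i\mu_j$.

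An element of $\mathcal R$ is determined by its values at $d+2$ points. So $\Phi$ is the same for every $j\neq i$, and its coefficients are smooth in $\theta$. Writing it as $\Phi_i$, we have

$$e_iz_x=\Phi_i(z_x),\qquad e_i\mu_j=\Phi_i(\mu_j)\ \ (j\ne i),\qquad \Phi_i(z)=\alpha_i+\beta_iz+\frac{\kappa_i}{z-\mu_i}. \tag{13}$$

*Step 3: co-ordinates.* By equations (13),

$$e_iv_j=-\frac{\Phi_i(z)-\Phi_i(\mu_j)}{(z-\mu_j)^2}.$$

This vanishes at infinity and has at most simple poles at $\mu_i$ and $\mu_j$, so it is a combination of $v_i$ and $v_j$. Since $[e_i,e_j]l=e_iv_j-e_jv_i$, the bracket $[e_i,e_j]$ is a combination of $e_i$ and $e_j$.

By Frobenius's theorem, for each $i$ there is a function $\theta_i$ with non-zero differential that is annihilated by all $e_j$, $j\neq i$. These functions are local co-ordinates, and $\partial_i$ is a multiple of $e_i$. After rescaling $\Phi_i$, equations (13) hold with $\partial_i$ in place of $e_i$.

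*Step 4: compatibility.* For $i\neq j$, equality of the mixed derivatives of $z_x$ gives

$$\partial_j\Phi_i+\Phi_i'\Phi_j=\partial_i\Phi_j+\Phi_j'\Phi_i \tag{14}$$

at every $z_x$. Here $\partial_j$ acts on the coefficients and poles, and the prime denotes differentiation in $z$.

The double pole on the left has coefficient $\kappa_i\{\partial_j\mu_i-\Phi_j(\mu_i)\}=0$, and similarly on the right. So both sides lie in $\mathcal R$, and equation (14) holds identically in $z$.

Its polynomial part says that

$$\partial_j\alpha_i+z\,\partial_j\beta_i+\beta_i(\alpha_j+\beta_jz)$$

is symmetric in $i$ and $j$. This is the integrability condition for the equations $\partial_i\omega=\alpha_i+\beta_i\omega$. Take two distinct local solutions $\omega_0$ and $\omega_1$, and apply the map $z\mapsto(z-\omega_0)/(\omega_1-\omega_0)$ to all the $z_x$ and $\mu_i$. This rescales the $v_i$ and the $\kappa_i$, and makes $\alpha_i=\beta_i=0$.

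Equations (13) are now the first two of equations (7). The residue of equation (14) at $\mu_i$ gives $\partial_j\kappa_i=2\kappa_i\Phi_j'(\mu_i)$, which is the third. ∎

### 5.6. *Proof of Theorem 2*

We show by induction on $d$ that every non-empty open set contains a non-empty open subset on which the stated form holds. There is nothing to prove for $d=1$.

The dimensions of $S^A$ and $S_A$ are upper semicontinuous in $\theta$, and there are finitely many sets $A$. After shrinking the open set, all these dimensions are constant. In particular $\{x:\psi_x=0\}$ is constant, since $\psi_x=0$ exactly when $S_{X\setminus\{x\}}=S$.

If there is a cell $A$, apply lemma 5 and then the induction hypothesis to both components. List the pieces of the first before those of the second. The former are constant on $A$ and the latter vanish outside $A$, so the combined system is nested.

Suppose that there is no cell. If property (R) or property (M) holds on a non-empty open subset, lemma 4 applies. Otherwise each holds on a closed nowhere dense set. On the complement of their union, Section 5.2 supplies a basis of the form (11), and lemma 6 applies. ∎

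## 6. ESTIMATORS THAT DETERMINE THE LIKELIHOOD

### 6.1. *Uniqueness up to a Power*

*Theorem 4.* Let $\psi_x=\nabla l_x$ be a regular system on any set $X$, with $\Theta$ connected and $d\geq2$. Suppose that at each $\theta$ the forms $H_w$, $w\in F_\theta$, include a positive definite one, and that no non-trivial splitting of $R^d$ makes them all block diagonal. If the system $\nabla l_x^*$ spans the same spaces $S_\theta$, then $l_x^*=\gamma l_x+c_x$ for constants $\gamma\neq0$ and $c_x$.

*Proof.* Write $\nabla l_x^*=B(\theta)\nabla l_x$. For $w\in F_\theta$, the matrix $-BH_w$ is a Hessian and so is symmetric. In co-ordinates in which one $H_w$ is the identity, $B$ is therefore symmetric and commutes with every $H_w$. Its eigenspaces would split $R^d$ unless $B$ is a scalar $\gamma(\theta)$.

Equality of mixed derivatives now gives $d\gamma\wedge dl_x=0$ for all $x$. The $dl_x$ span a space of dimension at least 2, so $d\gamma=0$. ∎

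### 6.2. *Proof of Theorem 3*

The first form in expression (9) has property (R), because the scores and their derivatives lie in a fixed space of dimension $d+1$. The second has $H_w=J_w$. So both are flat.

Conversely, suppose that the system is flat. There is no cell at any $\theta$. Indeed, a cell would contain a non-empty open set, so an element of $S^A$ would be constant on $X$ by analyticity, and hence 0.

Nor can $S$ have a basis of the form (11). If it did, then

$$v_1v_2=\frac{v_1^2}{1+(\mu_1-\mu_2)v_1}$$

would belong to $S$ and have mean 0 under $q$. But the denominator is continuous and never 0, so it has one sign on the connected set $X$, whereas $\langle v_1,v_1\rangle>0$.

By lemma 3, $S$ has no proper non-zero $J$-invariant subspace. Lemma 2 then gives property (R) or property (M) at each $\theta$. They cannot both hold, as the $J_w$ would be scalar. Both conditions are closed and $\Theta$ is connected, so one holds everywhere.

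Under property (R), lemma 4 places all the scores in one space $W$ of dimension $d+1$. Integration gives $\log f(\cdot\,;\theta)-\log f(\cdot\,;\theta_0)\in W$, which is the first form.

Under property (M), we have $H_w=J_w$ in representation (10), so theorem 4 applies locally. Together with lemma 4 it gives

$$f(x;\theta)=h(x)\{1+\eta^{\mathrm T}t(x)\}^\gamma,\qquad\gamma\neq0,$$

in local co-ordinates $\eta$. If $\gamma\neq1$, this is convex in $\eta_1$ for all $x$ or concave for all $x$, and strictly so on the non-empty open set where $t_1(x)\neq0$. That contradicts $\int f\,dx=1$. Hence $\gamma=1$. The span of the $\partial_af$ is then locally constant, and so constant, which gives the second form. ∎

### 6.3. *Binary Regression*

Consider logistic or probit regression, with success probabilities $G(a_i^{\mathrm T}\theta)$ at $m$ design points and $X=\{1,\dots,m\}\times\{0,1\}$. Let $d\geq2$. Suppose that the $a_i$ are non-zero, span $R^d$ and cannot be divided into two non-empty groups spanning complementary subspaces. An intercept and one covariate with three distinct values is an instance. Condition U holds, because with positive weights the log-likelihood has a negative definite Hessian and tends to $-\infty$ at infinity.

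Weights equal to the model probabilities at the $i$th design point, and 0 elsewhere, lie in $F_\theta$. They make $H_w$ a positive multiple of $a_ia_i^{\mathrm T}$. Theorem 4 applies, so every model in $\mathcal M$ has a likelihood proportional to a power of the original one.

The system is not flat. If it were, lemmas 2 and 4 would put the vector with entries $G(a_i^{\mathrm T}\theta)$ locally in an affine space of dimension $d$. The design contains $d+1$ pairwise non-proportional vectors, and their success probabilities would satisfy a non-trivial affine relation.

Choose an index $i$ with a non-zero coefficient. For each other index $j$, differentiate the relation in a direction orthogonal to $a_j$ but not to $a_i$. This forces the $d$th derivative of $G$ to vanish on an interval, which is false. For these regressions, then, the WLB is not an average over the models that share its estimator, in the sense of theorem 1.

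## 7. DISCUSSION

We have shown, under condition U, that the model averaging interpretation of the WLB is always correct with one parameter. With several parameters it is correct only for the systems of theorem 2. For any system the WLB remains the Bayesian bootstrap posterior of a functional, as in Chamberlain and Imbens (2003) and Lyddon *et al.* (2019). Flatness decides whether that posterior can be resolved into parametric posteriors that share the estimator.

Recovering a model from its estimator is a problem that goes back to Gauss's derivation of the normal law. Poincaré (1912) obtained the exponential families from the sample mean. Teicher (1961) and Duerinckx *et al.* (2014) treated location and scale families, and the latter describe classes of densities with proportional scores that share an estimator. Theorem 2 fixes neither an estimator nor a group structure, and finds all the estimators for which a model passes through every distribution.

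The argument that a gradient must be a matrix multiple of the estimating function, and that its Hessian must be symmetric, is Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). It underlies the necessary condition in lemma 1 and the proof of theorem 4.

The models in $\mathcal M$ are least favourable families in the sense of Stein (1956) at each of their points. For $d=1$, equation (4) is essentially the universal least favourable submodel of van der Laan and Gruber (2016). It also expresses the orthogonalization of a scalar parameter in Cox and Reid (1987), who noted that vector parameters cannot be orthogonalized globally in general. Theorems 1 and 2 identify the vector parameters of a multinomial distribution, defined by estimating equations satisfying condition U, for which these constructions succeed. The orthogonality of a model to the level sets of its estimator, and the special roles of exponential and mixture families, are familiar from Amari (1985).

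Equations (7) are due to Gibbons and Tsarev, and we know of no earlier appearance of them in likelihood theory. When all $\kappa_i=0$, the $\mu_i$ are elliptic co-ordinates on the sphere of square-root probabilities. Nesting then resembles the construction of separable co-ordinates by Kalnins and Miller (1986). Lemma 3 is akin to the characterization of Reed–Solomon codes by the dimension of their pointwise products (Mirandola and Zémor, 2015). Our proofs use neither result.

The results have limits. Theorem 1 concerns models on the observed support and an improper prior, and it does not say that the WLB equals the posterior of any single model. Theorem 2 is local, and does not describe how different normal forms meet on the exceptional set. Neither result covers the weighting of conditional or partial likelihood factors as a model for dependent data.
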